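# A Short Convergence Proof for Variance Reduced Policy Gradient in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Multi-Objective Reinforcement Learning (MORL), an agent balances $M$ expected returns, often by maximizing a non-linear function of them. Guidobene, Benedetti, and Arapovic proposed the variance-reduced method MO-TSIVR-PG for this problem. They state sample complexities of $\tilde{\mathcal O}(M^3/\varepsilon^3)$ for stationary convergence and $\tilde{\mathcal O}(M^5/\varepsilon^2)$ for global convergence. We give a short, self-contained proof of both bounds, after correcting a misplaced importance weight in the estimator. The truncation radius, which their statements leave free, is taken small enough to control the gradient error on its own. Both results then follow from one ascent inequality, and the global bound improves to $\tilde{\mathcal O}(M^{9/2}/\varepsilon^2)$.

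## Introduction

Many decision problems have several competing rewards, and a common way to trade them off is to maximize a non-linear function of the expected returns. A policy gradient method must then estimate both the returns and their gradients, and errors in the first estimate spread to the second.

Bai, Agarwal, and Aggarwal (2022) analyzed a plain policy gradient method for this problem. Later, Guidobene, Benedetti, and Arapovic (2025), henceforth GBA, reduced the sample complexity by adapting the method of Zhang et al. (2021). Their proof rests on more than a dozen auxiliary statements. It bounds the variance of the importance weights, expresses the gradient error through past step lengths, and cancels those against the progress of the objective. Stationary convergence passes through a gradient mapping, and global convergence needs a second ascent lemma.

More recent analyses concern other algorithms. Ganesh and Aggarwal (2026) study natural policy gradient for MORL with a non-degenerate Fisher matrix. Paczolay et al. (2026) and Cesani, Papini, and Restelli (2026) treat a single objective with defensive importance sampling.

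We aim to obtain the guarantees of MO-TSIVR-PG by a more direct argument.

**Main results.** Our contributions are the following.

- We bound the importance-weighted return and its first two derivatives on every trajectory. This one calculation gives the smoothness of the objective, the horizon bias and the size of the estimator increments. No variance bound for importance weights is needed.
- We prove the $\tilde{\mathcal O}(M^3/\varepsilon^3)$ bound of GBA's Theorem 2 with their epoch count, epoch length, batch sizes and stepsize. The proof has no gradient mapping and no cancellation of past steps.
- From the same ascent inequality, we obtain an $\varepsilon$-optimal last iterate with $\tilde{\mathcal O}(M^{9/2}/\varepsilon^2)$ samples. This implies the sample complexity of GBA's Theorem 4.

The optimization ideas are known, and we reprove all that we use. Controlling a recursive estimator by short steps is the idea of SPIDER (Fang et al. 2018). Zhang and Xiao (2021) extended it to nested estimators, and theirs is the argument closest to ours. Barakat, Fatkhullin, and He (2023) use normalized steps for general utilities. Our ascent inequality is a truncated-step version of that of Cutkosky and Mehta (2020), and Fatkhullin et al. (2023) combine such an inequality with gradient domination. Fatkhullin, He, and Hu (2024) derive gradient domination from hidden convexity. Our contribution is to show that this route applies to MO-TSIVR-PG, and that one pathwise bound supplies all of its constants with the required dependence on $M$.

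## Problem Formulation

**Problem Setting**

Consider an MDP with finite state and action sets, a fixed initial distribution, a discount factor $\gamma\in(0,1)$ and rewards $\mathbf r=(r_1,\dots,r_M)$. For a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, the full and truncated returns are

$$\mathbf J(\theta)=\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^t\mathbf r(s_t,a_t),\qquad \mathbf J^H(\theta)=\mathbb E_{\pi_\theta}\sum_{t<H}\gamma^t\mathbf r(s_t,a_t).$$

Objectives are indexed by $n\in[M]$, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Problem Goal**

Given a scalarization $f$ on $\Omega=[0,\frac1{1-\gamma}]^M$, the agent maximizes $F=f\circ\mathbf J$. We write $\Delta=\sup F-F(\theta_0)$ for the initial gap.

**Assumptions**

We keep GBA's assumptions and their numbering.

**Assumption 1.** Each $r_n$ takes values in $[0,1]$.

**Assumption 2.** Each $\log\pi_\theta(a|s)$ is twice differentiable in $\theta$, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le S$ for constants $G,S>0$.

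**Assumption 3.** $f\in C^1$, and $\|\nabla f(x)-\nabla f(x')\|_\infty\le L_f\|x-x'\|$ for all $x,x'\in\Omega$.

Let $C=\max_\Omega\|\nabla f\|_\infty$. The next two assumptions are used only for global convergence.

**Assumption 4.** $f$ is concave.

**Assumption 5.** There are a maximizer $\theta^*$ of $F$, a constant $l$ and a set $\Theta$ containing the iterates such that, for every $\theta\in\Theta$:

1. $\mathbf J$ maps some set $\mathcal U_\theta\ni\theta$ bijectively onto a set $\mathcal V_\theta$, with $l$-Lipschitz inverse.
2. $(1-\lambda)\mathbf J(\theta)+\lambda\mathbf J(\theta^*)\in\mathcal V_\theta$ for all sufficiently small $\lambda>0$.

GBA's second clause omits the membership in $\mathcal V_\theta$, which their proofs use. We restore it from Assumption 5.11 of Zhang et al. (2021).

As in GBA, $\mathcal O$ hides the dependence on $\gamma,G,S,C,L_f,l$ and $\Delta$, and $\tilde{\mathcal O}$ also hides logarithms of $M$ and $1/\varepsilon$. We use three constants throughout:

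$$\delta_0=\frac{1-\gamma}{2G},\qquad A=2(1+G^2+S)\sum_{t\ge0}(t+1)^2\gamma^{t/2},\qquad L=MCA+M^{3/2}L_fA^2 .$$

Notice that $\delta_0$ and $A$ do not depend on $M$ or $H$, and that $L=\mathcal O(M^{3/2})$.

## The MO-TSIVR-PG Method

### Importance Sampling

For a trajectory $\tau$ sampled from $\pi_{\theta'}$, define

$$\omega_t(\theta)=\prod_{h=0}^t\frac{\pi_\theta(a_h|s_h)}{\pi_{\theta'}(a_h|s_h)},\qquad \mathbf J_\tau(\theta)=\sum_{t<H}\gamma^t\omega_t(\theta)\,\mathbf r(s_t,a_t).$$

The weight $\omega_t$ is the likelihood ratio of the trajectory up to time $t$, and expectations over $\tau$ are finite sums. Therefore

$$\mathbb E\,\mathbf J_\tau(\theta)=\mathbf J^H(\theta),\qquad \mathbb E\,\nabla\mathbf J_\tau(\theta)=\nabla\mathbf J^H(\theta).\tag{1}$$

For a scalar function $u$, write $|u|_\theta=\max\{|u(\theta)|,\|\nabla u(\theta)\|,\|\nabla^2u(\theta)\|\}$.

**Lemma 1.** Let Assumptions 1 and 2 hold. For every $n\in[M]$:

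(i) $|J_{\tau,n}|_\theta\le A$ for every trajectory $\tau$, whenever $\|\theta-\theta'\|\le\delta_0$.

(ii) $|J_n|_\theta\le A$ and $|J_n-J_n^H|_\theta\le A\gamma^{H/2}$ for every $\theta$.

### Estimators

For $x\in\Omega$ and $Y=(Y_1,\dots,Y_M)\in(\mathbb R^d)^M$, let

$$\Phi(x,Y)=\sum_{n=1}^M\partial_nf(x)\,Y_n .$$

By the chain rule, $\nabla F=\Phi(\mathbf J,\nabla\mathbf J)$. Given an estimate $x$ of the returns, the gradient estimator is

$$g_\tau(\theta,x)=\Phi(x,\nabla\mathbf J_\tau(\theta))=\sum_{t<H}\nabla\log\pi_\theta(a_t|s_t)\sum_{h=t}^{H-1}\gamma^h\omega_h(\theta)\,\langle\nabla f(x),\mathbf r(s_h,a_h)\rangle.\tag{2}$$

This is the estimator of Zhang et al. (2021), viewed as the derivative of an importance-weighted return as in Tang and Abbeel (2010).

GBA print (2) with $\omega_t$ in place of $\omega_h$. We treat this as a misprint and make no claim about the printed formula. Their analysis relies on unbiasedness, for which they refer to Zhang et al. (2021), and the printed formula is biased (Appendix F.1).

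**Lemma 2.** Let Assumptions 1–3 hold, and let $x,x'\in\Omega$ and $z\ge0$. Suppose that $\|x-x'\|\le\sqrt MAz$, and that $\|Y_n\|\le A$ and $\|Y_n-Y_n'\|\le Az$ for all $n$. Then

$$\|\Phi(x,Y)-\Phi(x',Y')\|\le Lz .$$

In particular, $\nabla F$ is $L$-Lipschitz.

### Algorithm

The method runs $T$ epochs of $m$ iterations. We number the $K=Tm$ iterations consecutively, so that GBA's $\theta_j^i$ is our $\theta_{im+j}$.

---

**Algorithm 1: MO-TSIVR-PG** (GBA, Algorithm 2)

**Input:** $\theta_0$, $T$, $m$, batch sizes $N$ and $B$, horizon $H$, stepsize $\eta$, radius $\delta$.

**For** $k=0,\dots,K-1$:

1. Sample two independent batches $\mathcal B_1,\mathcal B_2$ of length-$H$ trajectories from $\pi_{\theta_k}$. Each has size $N$ if $m$ divides $k$, and size $B$ otherwise.
2. Writing $P_k=\mathbf{Proj}_\Omega(\hat{\mathbf J}_k)$, if $m$ divides $k$, set
$$\hat{\mathbf J}_k=\frac1N\sum_{\tau\in\mathcal B_1}\mathbf J_\tau(\theta_k),\qquad g_k=\frac1N\sum_{\tau\in\mathcal B_2}g_\tau(\theta_k,P_k).$$
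Otherwise, set
$$\hat{\mathbf J}_k=\hat{\mathbf J}_{k-1}+\frac1B\sum_{\tau\in\mathcal B_1}\big(\mathbf J_\tau(\theta_k)-\mathbf J_\tau(\theta_{k-1})\big),$$
$$g_k=g_{k-1}+\frac1B\sum_{\tau\in\mathcal B_2}\big(g_\tau(\theta_k,P_k)-g_\tau(\theta_{k-1},P_{k-1})\big).$$
3. Set $\theta_{k+1}=\theta_k+\min\{\eta,\delta/\|g_k\|\}\,g_k$, the projection of $\theta_k+\eta g_k$ onto the ball of radius $\delta$ around $\theta_k$.

---

The number of samples is $T\times(2N+2(m-1)B)\times H$.

## Analysis and Sample Efficiency of MO-TSIVR-PG

### Bounding the Variance

No step is longer than $\delta$, so the gradient error has a bound that does not involve the iterates.

**Lemma 3.** Let Assumptions 1–3 hold and let $\delta\le\delta_0$. For every $k$,

$$\mathbb E\|g_k-\nabla F(\theta_k)\|\le L\big(2\sigma+\gamma^{H/2}\big),\qquad\text{where }\ \sigma=\sqrt{\frac1N+\frac{m\delta^2}B}.$$

This gives the inequality behind both theorems.

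**Lemma 4.** In the setting of Lemma 3, for every $\eta>0$ and every $k$,

$$\mathbb E F(\theta_{k+1})-\mathbb E F(\theta_k)\ge\delta\big(\mathbb E\|\nabla F(\theta_k)\|-\beta\big),$$

where $\beta=4L\sigma+2L\gamma^{H/2}+L\delta/2+\delta/\eta$.

For $\varepsilon\in(0,\frac12]$, both theorems use the parameters

$$B=m,\qquad N=m^2,\qquad\delta=\frac{\delta_0}m,\qquad H=\Big\lceil\frac{4\ln(M/\varepsilon)}{1-\gamma}\Big\rceil,\qquad\frac1\eta=\tilde{\mathcal O}(M^{3/2}).\tag{3}$$

Then $\sigma=\sqrt{1+\delta_0^2}/m$ and $\gamma^{H/2}\le(\varepsilon/M)^2$, so that

$$\beta=\tilde{\mathcal O}\Big(\frac{M^{3/2}}m+\frac{\varepsilon^2}{\sqrt M}\Big),\tag{4}$$

and the algorithm uses at most $4Tm^2H$ samples. Notice that $\eta$ needs no upper bound.

### Stationary Convergence

**Theorem 1.** Let Assumptions 1–3 hold. Choose $T=\lceil1/\varepsilon\rceil$, $m=\lceil M^{3/2}/\varepsilon\rceil$ and the other parameters by (3). Let $\theta_{out}$ be uniform on $\{\theta_0,\dots,\theta_{K-1}\}$. Then

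$$\mathbb E\|\nabla F(\theta_{out})\|\le\tilde{\mathcal O}(\varepsilon),$$

with sample complexity $\tilde{\mathcal O}(M^3/\varepsilon^3)$.

This is GBA's Theorem 2, with their values of $T,m,B,N$. The remaining parameters compare as follows.

- *Stepsize.* They take $1/\eta=2L_\theta+2C_3/(ML_\theta)$, where $L_\theta=MCS/(1-\gamma)^2$ and $C_3=\mathcal O(M^3He^{2GH\delta})$. Under (3) we have $H\delta=\mathcal O(1)$, so $1/\eta=\tilde{\mathcal O}(M)$ and their stepsize is covered.
- *Horizon.* Their statement prints $H=\ln(M/\varepsilon)$, while their proof uses $6\ln(M/\varepsilon)/(1-\gamma)$. The latter is covered, because $\gamma^{H/2}$ decreases with $H$.
- *Radius.* Their statement leaves $\delta$ unspecified, and their proof takes $1/(2GH)$. Our argument requires the smaller radius in (3).

### Global Convergence

Let $D=\delta_0+l\sqrt M/(1-\gamma)$, so that $D=\mathcal O(\sqrt M)$.

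**Lemma 5.** Let Assumptions 1–5 hold. Then $F(\theta^*)-F(\theta)\le D\|\nabla F(\theta)\|$ for all $\theta\in\Theta$.

**Theorem 2.** Let Assumptions 1–5 hold. Choose $T=\lceil(D/\delta_0)\ln(M/\varepsilon)\rceil$, $m=\lceil M^2/\varepsilon\rceil$ and the other parameters by (3). Then the last iterate satisfies

$$\mathbb E[F(\theta^*)-F(\theta_K)]\le\tilde{\mathcal O}(\varepsilon),$$

with sample complexity $\tilde{\mathcal O}(M^{9/2}/\varepsilon^2)$.

This is the guarantee of GBA's Theorem 4, with a sample bound smaller by a factor $\sqrt M$. We use more epochs and smaller batches than they do. Their schedule is derived from the claim that $F$ is $\mathcal O(M)$-smooth, which fails in general (Appendix F.2). Whenever that claim holds, our proof also covers their choice of $T,m,B,N,\eta$ (Appendix F.3).

We require Assumption 5 only on a set containing the iterates. If it is imposed on all of $\mathbb R^d$, it forces $F$ to be constant, and GBA's Theorem 4 holds trivially (Appendix F.4). Our proof does not use this fact.

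## Conclusion

With a truncation radius of order $1/m$, the estimation error of MO-TSIVR-PG can be bounded before any optimization argument is made. One ascent inequality then yields stationary convergence by summation and global convergence by contraction. We do not revisit GBA's results for the baseline MO-PG, and we do not know whether the exponents of $M$ are optimal.

## References

Bai, Q.; Agarwal, M.; and Aggarwal, V. 2022. Joint Optimization of Concave Scalarized Multi-Objective Reinforcement Learning with Policy Gradient Based Algorithm. *JAIR* 74: 1565–1597.

Barakat, A.; Fatkhullin, I.; and He, N. 2023. Reinforcement Learning with General Utilities: Simpler Variance Reduction and Large State-Action Space. *ICML*. arXiv:2306.01854.

Cesani, L.; Papini, M.; and Restelli, M. 2026. Variance-Reduced Policy Gradient is Nearly Minimax-Optimal. arXiv:2610.13692.

Cutkosky, A.; and Mehta, H. 2020. Momentum Improves Normalized SGD. *ICML*.

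Ekeland, I. 1974. On the Variational Principle. *J. Math. Anal. Appl.* 47: 324–353.

Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-Optimal Non-Convex Optimization via Stochastic Path Integrated Differential Estimator. *NeurIPS*. arXiv:1807.01695.

Fatkhullin, I.; Barakat, A.; Kireeva, A.; and He, N. 2023. Stochastic Policy Gradient Methods: Improved Sample Complexity for Fisher-non-degenerate Policies. *ICML*. arXiv:2302.01734.

Fatkhullin, I.; He, N.; and Hu, Y. 2024. Stochastic Optimization under Hidden Convexity. arXiv:2401.00108.

Ganesh, S.; and Aggarwal, V. 2026. Breaking the Bias Barrier in Concave Multi-Objective Reinforcement Learning. arXiv:2603.08518.

Guidobene, D.; Benedetti, L.; and Arapovic, D. 2025. Variance Reduced Policy Gradient Method for Multi-Objective Reinforcement Learning. arXiv:2508.10608.

Paczolay, G.; Papini, M.; Metelli, A. M.; Harmati, I.; and Restelli, M. 2026. Sample Complexity of Variance-Reduced Policy Gradient: Weaker Assumptions and Lower Bounds. arXiv:2610.03165.

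Tang, J.; and Abbeel, P. 2010. On a Connection between Importance Sampling and the Likelihood Ratio Policy Gradient. *NeurIPS*.

Zhang, J.; Ni, C.; Yu, Z.; Szepesvári, C.; and Wang, M. 2021. On the Convergence and Sample Efficiency of Variance-Reduced Policy Gradient Method. *NeurIPS*. arXiv:2102.08607.

Zhang, J.; and Xiao, L. 2021. Multi-Level Composite Stochastic Optimization via Nested Variance Reduction. *SIAM J. Optim.* arXiv:1908.11468.

# Appendix

## A Auxiliary Lemmas

*Proof of Lemma 1.* Let $\psi_t=\sum_{h\le t}\nabla\log\pi_\theta(a_h|s_h)$. Then $\nabla\omega_t=\omega_t\psi_t$ and $\nabla^2\omega_t=\omega_t(\psi_t\psi_t^\top+\nabla\psi_t)$. By Assumption 2,

$$|\omega_t|_\theta\le c_t\,\omega_t(\theta),\qquad\text{where }\ c_t=(1+G^2+S)(t+1)^2.\tag{5}$$

(i) Since $\log\pi_\theta(a|s)$ is $G$-Lipschitz and $e^{1-\gamma}\le1/\gamma$,

$$\omega_t(\theta)\le e^{(t+1)G\delta_0}=e^{(t+1)(1-\gamma)/2}\le2\gamma^{-t/2}.$$

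Therefore $|J_{\tau,n}|_\theta\le\sum_t2c_t\gamma^{t/2}=A$.

(ii) For any $\theta'$, the $t$-th term of $J_n(\theta)$ equals $\mathbb E_{\pi_{\theta'}}[\gamma^t\omega_t(\theta)r_n(s_t,a_t)]$. Differentiate at $\theta=\theta'$, where $\omega_t=1$. By (5), this term and its first two derivatives are bounded everywhere by $c_t\gamma^t$. The series may thus be differentiated termwise, and the claims follow from $\sum_{t\ge0}c_t\gamma^t\le A$ and $\sum_{t\ge H}c_t\gamma^t\le A\gamma^{H/2}$. □

*Proof of Lemma 2.* By Assumption 3,

$$\begin{aligned}\|\Phi(x,Y)-\Phi(x',Y')\|&\le\sum_n|\partial_nf(x)-\partial_nf(x')|\,\|Y_n\|+\sum_n|\partial_nf(x')|\,\|Y_n-Y'_n\|\\&\le M^{3/2}L_fA^2z+MCAz=Lz.\end{aligned}$$

By Lemma 1(ii), this applies to the values of $(\mathbf J,\nabla\mathbf J)$ at any $\theta$ and $\theta'$, with $z=\|\theta-\theta'\|$. Hence $\nabla F$ is $L$-Lipschitz. □

## B Bounding the Variance

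*Proof of Lemma 3.* We first bound the summands in Algorithm 1. At the start of an epoch, Lemma 1(i) gives

$$\|\mathbf J_\tau(\theta_k)\|\le\sqrt MA,\qquad\|g_\tau(\theta_k,P_k)\|\le MCA\le L.$$

At any other iteration, Lemma 1(i) applies along the segment from $\theta_k$ to $\theta_{k-1}$, which has length at most $\delta$. Thus, on every trajectory,

$$\|\mathbf J_\tau(\theta_k)-\mathbf J_\tau(\theta_{k-1})\|\le\sqrt MA\delta,\qquad\|\nabla J_{\tau,n}(\theta_k)-\nabla J_{\tau,n}(\theta_{k-1})\|\le A\delta.$$

The projection is non-expansive, so $\|P_k-P_{k-1}\|\le\|\hat{\mathbf J}_k-\hat{\mathbf J}_{k-1}\|\le\sqrt MA\delta$. Lemma 2 with $z=\delta$ then gives

$$\|g_\tau(\theta_k,P_k)-g_\tau(\theta_{k-1},P_{k-1})\|\le L\delta.$$

Next, consider the errors

$$u_k=\hat{\mathbf J}_k-\mathbf J^H(\theta_k),\qquad v_k=g_k-\Phi(P_k,\nabla\mathbf J^H(\theta_k)).$$

Within an epoch, the initial value and each increment of either sequence is a batch average minus its conditional mean given all earlier batches. For $u_k$, this follows from (1). For $v_k$, it follows from (1) because $\Phi$ is linear in $Y$ and $P_k,P_{k-1}$ are determined before $\mathcal B_2$ is drawn.

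These terms are therefore orthogonal, and their second moments add. An average of $b$ independent vectors of norm at most $R$ has variance at most $R^2/b$. Each sequence uses one batch of size $N$ and fewer than $m$ batches of size $B$ per epoch, so

$$\mathbb E\|u_k\|^2\le MA^2\sigma^2,\qquad\mathbb E\|v_k\|^2\le L^2\sigma^2.\tag{6}$$

Finally, since $\mathbf J(\theta_k)\in\Omega$, non-expansiveness and Lemma 1(ii) give

$$\|P_k-\mathbf J(\theta_k)\|\le\|u_k\|+\sqrt MA\gamma^{H/2}.$$

Apply Lemma 2 to $(\mathbf J(\theta_k),\nabla\mathbf J(\theta_k))$ and $(P_k,\nabla\mathbf J^H(\theta_k))$, using Lemma 1(ii) for the gradients. We obtain

$$\|g_k-\nabla F(\theta_k)\|\le\|v_k\|+L\Big(\frac{\|u_k\|}{\sqrt MA}+\gamma^{H/2}\Big).$$

Taking expectations, the claim follows from (6) and Jensen's inequality. □

## C Ascent Lemma

*Proof of Lemma 4.* Let $d_k=\theta_{k+1}-\theta_k$ and $e_k=g_k-\nabla F(\theta_k)$. We have $\|d_k\|\le\delta$ and

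$$\langle g_k,d_k\rangle\ge\delta\|g_k\|-\delta^2/\eta.$$

Indeed, if $\eta\|g_k\|\ge\delta$, the left side equals $\delta\|g_k\|$. Otherwise, the left side is nonnegative and the right side is negative. Since $\nabla F$ is $L$-Lipschitz,

$$\begin{aligned}F(\theta_{k+1})-F(\theta_k)&\ge\langle g_k,d_k\rangle-\delta\|e_k\|-L\delta^2/2\\&\ge\delta\big(\|\nabla F(\theta_k)\|-2\|e_k\|-\delta/\eta-L\delta/2\big).\end{aligned}$$

Take expectations and apply Lemma 3. □

## D Stationary Convergence

*Proof of Theorem 1.* Sum Lemma 4 over $k<K$ and divide by $K\delta=T\delta_0$. By (4),

$$\mathbb E\|\nabla F(\theta_{out})\|\le\frac{\Delta}{T\delta_0}+\beta=\tilde{\mathcal O}(\varepsilon).$$

The number of samples is at most $4Tm^2H=\tilde{\mathcal O}(M^3/\varepsilon^3)$. □

## E Global Convergence

*Proof of Lemma 5.* For small $\lambda>0$, Assumption 5 gives a point $\theta_\lambda$ with

$$\mathbf J(\theta_\lambda)=(1-\lambda)\mathbf J(\theta)+\lambda\mathbf J(\theta^*),\qquad\|\theta_\lambda-\theta\|\le l\lambda\|\mathbf J(\theta^*)-\mathbf J(\theta)\|\le\lambda D.$$

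By concavity of $f$ and smoothness of $F$,

$$\lambda\big(F(\theta^*)-F(\theta)\big)\le F(\theta_\lambda)-F(\theta)\le\lambda D\|\nabla F(\theta)\|+L\lambda^2D^2/2.$$

Divide by $\lambda$ and let $\lambda\to0$. □

*Proof of Theorem 2.* Let $\Delta_k=\mathbb E[F(\theta^*)-F(\theta_k)]$. Lemmas 4 and 5 give

$$\Delta_{k+1}\le(1-\delta/D)\Delta_k+\delta\beta.$$

Since $\delta\le D$, unrolling this recursion yields

$$\Delta_K\le e^{-K\delta/D}\Delta+D\beta.\tag{7}$$

Our choice of $T$ gives $e^{-K\delta/D}\le\varepsilon/M$. Moreover, $\Delta\le C\|\mathbf J(\theta^*)-\mathbf J(\theta_0)\|_1\le MC/(1-\gamma)$, so the first term is $\mathcal O(\varepsilon)$. By (4), the second is $\tilde{\mathcal O}(M^2/m+\varepsilon^2)=\tilde{\mathcal O}(\varepsilon)$. The number of samples is at most $4Tm^2H=\tilde{\mathcal O}(M^{9/2}/\varepsilon^2)$. □

## F Comparison with the Original Statements

The proofs above do not depend on this section. Both examples have actions $\{0,1\}$ and use the policy $\pi_\theta(1|s)=p(\theta)=1/(1+e^{-\theta})$, for which we may take $G=S=1$.

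### F.1 The Printed Estimator

Let $M=1$, $f(x)=x$ and $H\ge2$. Consider an MDP whose only reward is $1$ at time $1$, received when $a_0=a_1=1$. Then $F=\gamma p^2$ and $\nabla F=2\gamma p\nabla p$. Under $\pi_{\theta'}$, formula (2) with $\omega_t$ in place of $\omega_h$ has mean $\gamma\,(p(\theta')+p(\theta))\nabla p(\theta)$. It is therefore biased whenever $\theta'\ne\theta$, contrary to GBA's Lemma B.2.

### F.2 The Smoothness Constant

Take one state and $r_n(s,a)=(1-\gamma)a$ for all $n$, so that $J_n=p$. The concave function

$$f(x)=-\sqrt M\,\ln\cosh\Big(M^{-1/2}\sum_n\big(x_n-\tfrac12\big)\Big)$$

satisfies Assumption 3 with $L_f=1$ and $C\le1$. Here $F=-\sqrt M\ln\cosh(\sqrt M(p-\frac12))$, so $F''(0)=-M^{3/2}/16$. Thus the order of $L$ is sharp. In particular, the constant $L_\theta=MCS/(1-\gamma)^2$ of GBA's Lemma 2(i) is not valid in general.

### F.3 The Original Global Schedule

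Up to rounding, GBA's Theorem 4 takes

$$T=\ln(1/\varepsilon),\qquad m=M^2T/\varepsilon,\qquad B=Mm,\qquad N=mB,\qquad 1/\eta=\tilde{\mathcal O}(M).$$

Take $H$ as in (3), which is four times their value, and take $\delta=D/m$. Then $\delta\le\delta_0$ once $\varepsilon$ is below a threshold independent of $M$. We have $K\delta/D=T$ and $\sigma^2=(1+D^2)/(Mm^2)=\mathcal O(m^{-2})$.

In the proof of Lemma 4, the term $L\delta/2$ may be replaced by $L_F\delta/2$, where $L_F\le L$ is any Lipschitz constant of $\nabla F$. Inequality (7) then gives

$$\Delta_K=\tilde{\mathcal O}\big((1+L_F/M)\,\varepsilon\big).$$

This is $\tilde{\mathcal O}(\varepsilon)$ when $L_F=\mathcal O(M)$, as GBA's proof supposes, and $\tilde{\mathcal O}(\sqrt M\varepsilon)$ in general.

### F.4 Assumption 5 on the Whole Space

Suppose Assumptions 1–5 hold with $\Theta=\mathbb R^d$. The penalization argument of Ekeland (1974) shows that $F$ is constant.

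Let $\phi=F(\theta^*)-F$, which is nonnegative, bounded and differentiable. Fix $\theta'$ and $\lambda>0$, and let $\bar\theta$ maximize $\phi(\theta)-\lambda\|\theta-\theta'\|$. Then $\phi(\theta')\le\phi(\bar\theta)$. Also, $\phi(\theta)\le\phi(\bar\theta)+\lambda\|\theta-\bar\theta\|$ for all $\theta$, so $\|\nabla\phi(\bar\theta)\|\le\lambda$. Lemma 5 gives $\phi(\theta')\le D\lambda$, and letting $\lambda\to0$ shows that $\phi\equiv0$.

The set $\Theta$ should therefore be a proper subset of $\mathbb R^d$, and our proof tolerates occasional exits from it. Suppose each iterate lies outside $\Theta$ with probability at most $q$. Then $\Delta_k\le D\,\mathbb E\|\nabla F(\theta_k)\|+qMC/(1-\gamma)$, and (7) holds with the additional term $qMC/(1-\gamma)$.
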